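# Static Output Feedback: On the Number of Links Needed for Generic Pole Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which information patterns allow real static output feedback to assign every closed-loop characteristic polynomial of a generic real, strictly proper plant of order $n\ge 2$, where all entries of the plant matrices are free. At least $n$ communication links are always required, and for the complete pattern Wang's theorem states that more than $n$ suffice.

We prove a dichotomy that covers all patterns. A diagonal pattern, in which no two links share an input or an output, is feasible if and only if it has more than $n(n+1)/2$ links. Every other pattern is feasible as soon as it has $n(2+\ln n)$ links, however they are arranged. For non-diagonal decentralized (block-diagonal) patterns with arbitrary channel sizes, more than $2n+2\sqrt n$ links suffice. Further, $n$ diagonal loops and a single cross link suffice, so one link lowers the requirement from quadratic to $n+1$.

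It follows that every essential (minimal feasible) pattern has between $n$ and $n(2+\ln n)+1$ links, except for the diagonal one, which has $n(n+1)/2+1$. Whether the logarithm can be removed for arbitrary patterns is left open.

## I. Introduction

In a large-scale plant, each actuator typically receives the measurements of only some of the sensors. The resulting zero/non-zero structure of the feedback gain is called the *information pattern*. Carvalho, Pequito, Aguiar, Kar and Pappas [1] asked which patterns allow static output feedback to assign the spectrum of almost all plants. They also asked which of these patterns are *essential*, in the sense that no link can be spared.

The criterion adopted in [1] is the absence of structurally fixed modes [2], [3]. Fixed modes are the exact obstruction for dynamic controllers [4], [5], but for static ones their absence is only necessary. Indeed, if no entry of the plant matrices is forced to vanish, one link removes all structurally fixed modes, whereas fewer than $n$ gains cannot assign $n$ poles. We therefore return to the static question, for plants whose entries are all free:

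> **Q** How many links does an information pattern need for real static output feedback to assign the spectrum of a generic plant, and how does this number depend on their arrangement?

For the complete pattern with $p$ inputs and $m$ outputs, Wang [6] proved that $mp>n$ suffices; see also [7], [8]. The necessary condition $mp\ge n$ is not always sufficient [9].

Block-diagonal patterns were studied through products of Grassmannians in [10], [11], and through the heights of first Stiefel–Whitney classes in [12]. These works give sufficient conditions under additional hypotheses on the channels, such as an odd degree of the product variety, equal numbers of inputs or of outputs, or a sufficiently large height. Our result on diagonal patterns shows that the count "more gains than states" fails for strictly proper plants, even when all channels are identical. Constrained gains over the complex field are treated in [13].

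For arbitrary patterns and real gains, Katewa and Pasqualetti [14] give design algorithms that assume feasibility, and they point out the lack of conditions that ensure it. We are not aware of an earlier sufficient number of links that applies to all patterns.

Our contributions, all for generic real strictly proper plants of order $n\ge2$, are threefold:

1. We determine the exact threshold $n(n+1)/2+1$ for diagonal patterns.
2. We show that every non-diagonal pattern with at least $n(2+\ln n)$ links is feasible, and we exhibit a large family of feasible patterns with $n+1$ links.
3. We show that every non-diagonal block-diagonal pattern with more than $2n+2\sqrt n$ links is feasible, which is asymptotically within a factor of two of the necessary count.

Two ideas are borrowed. Linearizing the pole placement map at a degenerate infinite gain, obtained from a short trajectory of the plant, goes back to [6]–[8]. Linearizing it at a nilpotent matrix is the nilpotent-Jacobian method of [15].

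Section II states the problem and Section III collects the tools. Section IV contains the results and their proofs, Section V gives examples, and Section VI concludes.

## II. Problem statement

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^p$, $y\in\mathbb R^m$ and $n\ge2$. A property holds for a *generic* plant if it holds for all $(A,B,C)$ outside a proper algebraic subset of $\mathbb R^{n\times n}\times\mathbb R^{n\times p}\times\mathbb R^{m\times n}$.

An information pattern is a matrix $\bar K\in\{0,1\}^{p\times m}$. If $\bar K_{ij}=1$, we call $(i,j)$ a *link* and say that actuator $i$ *reads* output $j$. We denote the number of links by $N$, and the space of real matrices that vanish outside the links by $[\bar K]$. For a square matrix $M$, let $\chi_M(s)=\det(sI-M)$.

**Definition 1.** The pattern $\bar K$ is *feasible* (for order $n$) if a generic plant has the following property: for every monic real polynomial $f$ of degree $n$, there is $K\in[\bar K]$ with $\chi_{A+BKC}=f$. It is *essential* if it is feasible and no strict sub-pattern is feasible. ⋄

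We address the following problem.

**$\mathcal P_1$** Determine the number of links that guarantees feasibility of a pattern, and the number of links of the essential patterns. ⋄

## III. Preliminaries and terminology

A pattern is *diagonal* if each row and each column contains at most one link. It is *block-diagonal* if, after deleting zero rows and columns and permuting the others, it is a direct sum of all-ones blocks. These blocks are its *channels*. If channel $i$ has $p_i$ inputs and $m_i$ outputs, then $N=\sum_i p_im_i$.

We use three elementary facts throughout. First, adding links preserves feasibility, and zero rows and columns play no role. Second, $\bar K$ is feasible if and only if $\bar K^{\mathsf T}$ is, as one sees by transposing $A+BKC$. Third, feasibility requires $N\ge n$, because a polynomial map $\mathbb R^N\to\mathbb R^n$ is not onto if $N<n$.

**Theorem 1** ([6], [7]). The complete $p\times m$ pattern is feasible if $mp>n$. ⋄

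Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic set with empty interior lies in a proper algebraic subset [16]. These facts give the following form of parametric transversality.

**Lemma 1.** Let $\Psi(\theta,z)$ be a polynomial map between real vector spaces. Suppose that, for a dense set of $\theta$, there is $z$ such that $\Psi(\theta,z)=0$ and the total derivative $D\Psi(\theta,z)$ is onto. Then, for generic $\theta$, there is $z$ such that $\Psi(\theta,z)=0$ and the partial derivative $D_z\Psi(\theta,z)$ is onto. ⋄

*Proof.* The set $Z$ of zeros of $\Psi$ at which $D\Psi$ is onto is a semialgebraic manifold. Its image under $\pi(\theta,z)=\theta$ is dense and semialgebraic, so it has full measure. By Sard's theorem, almost every $\theta$ is therefore the image of a regular point of $\pi|_Z$.

At such a point, every $\delta\theta$ extends to a vector $(\delta\theta,\delta z)\in\ker D\Psi$. Hence $\operatorname{im}D_\theta\Psi\subseteq\operatorname{im}D_z\Psi$, and $D_z\Psi$ is onto. The exceptional set of $\theta$ is semialgebraic and has measure zero, so it lies in a proper algebraic subset. ∎

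Finally, we recall some facts on Stiefel–Whitney classes [17]. A real vector bundle $E$ has a total class $w(E)=1+w_1(E)+\cdots$ in cohomology modulo 2. It satisfies $w(E\oplus E')=w(E)w(E')$, it equals $1$ for trivial bundles, and $w_j(E)=0$ for $j>\operatorname{rank}E$.

Let $G(a,b)$ be the Grassmannian of $a$-planes in $\mathbb R^{a+b}$, which has dimension $ab$. Its tautological bundle $T$ and its quotient bundle $Q$, of ranks $a$ and $b$, satisfy
$$w(T)^{-1}=w(Q),\qquad w_b(Q)^a\neq0,\qquad w_a(T)^b\ne0. \tag{2}$$
The second relation holds because the sections of $Q$ defined by $a$ independent vectors vanish simultaneously at exactly one point, and do so transversally. The third is its dual.

## IV. Main results

We first settle diagonal patterns in Theorem 2. Next, Lemma 2 reduces feasibility to the existence of a suitable invariant subspace, for a merely dense set of plants. We construct this subspace by linear algebra to obtain Theorems 3 and 4, and by a topological argument to obtain Theorem 5. Corollary 1 gives the consequences for essential patterns.

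**Theorem 2.** A diagonal pattern is feasible if and only if $N>n(n+1)/2$. ⋄

*Proof.* Put $h=n(n+1)/2$. Let $b_i$ be the columns of $B$ and $c_i$ the rows of $C$. The closed-loop matrix is $A+X(k)$, where $X(k)=\sum_{i=1}^N k_ib_ic_i$.

*Necessity.* Let $N\le h$. The matrices $bb^{\mathsf T}$ span the symmetric matrices, so we can choose $b_i$ and $c_i=b_i^{\mathsf T}$ such that the $b_ic_i$ are linearly independent. The quadratic form $k\mapsto\operatorname{tr}X(k)^2$ is then positive definite, and it remains so on an open set of pairs $(B,C)$.

For any such pair and any $A$, the function $\operatorname{tr}(A+X(k))^2$ is bounded below. This function is the sum of the squares of the closed-loop poles. Hence $s^{n-2}(s^2+\rho^2)$, for which that sum is $-2\rho^2$, cannot be assigned when $\rho$ is large. An open set of plants thus violates Definition 1.

*Sufficiency.* We may take $N=h+1$. The lower triangular parts of rank-one matrices, diagonal included, span $\mathbb R^h$. For generic $(B,C)$, any $h$ of the lower triangular parts of the $b_ic_i$ are therefore independent, and $B$ has rank $n$. So there is $k$, with all entries non-zero, such that $X(k)$ is strictly upper triangular.

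The linear map $C\mapsto B\operatorname{diag}(k)C$ is onto $\mathbb R^{n\times n}$. After an arbitrarily small change of $C$, the matrix $X=X(k)$ is thus strictly upper triangular with all superdiagonal entries non-zero. The derivative of the characteristic polynomial at $X$ is
$$Y\longmapsto-\sum_{j=0}^{n-1}\operatorname{tr}(X^jY)\,s^{n-1-j}.$$
It is onto the polynomials of degree less than $n$, since $I,X,\dots,X^{n-1}$ are independent.

Consequently, Lemma 1 applies to $\Psi(B,C;k)=\chi_{X(k)}-s^n$. For generic $(B,C)$, it yields a zero $k^0$ at which $D_k\Psi$ is onto. Given any $A$ and any $f=s^n+\sum_{j=1}^n f_js^{n-j}$, the implicit function theorem provides, for small $\varepsilon\ne0$, a vector $k$ near $k^0$ with
$$\chi_{\varepsilon A+X(k)}=s^n+\sum_{j=1}^n\varepsilon^jf_js^{n-j}.$$
Then $\chi_{A+X(k/\varepsilon)}=f$. ∎

For the other patterns we single out the first actuator. Let $e_1$ be the first unit vector of $\mathbb R^p$, and write $b=Be_1$.

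**Definition 2.** A plant is *decouplable* with respect to $\bar K$ if there are a gain $K\in[\bar K]$, a non-zero row vector $\gamma$ with $e_1\gamma\in[\bar K]$, and a subspace $V\subseteq\mathbb R^n$ such that
$$b\in V,\qquad (A+BKC)V\subseteq V,\qquad \gamma CV=0.$$
⋄

In words, an admissible gain makes the transfer function from the first actuator to some combination of the outputs it reads vanish.

**Lemma 2.** If the decouplable plants are dense, then $\bar K$ is feasible. ⋄

*Proof.* Write $M=A+BKC$ and $c=\gamma C$, and let
$$\Psi(A,B,C;K,\gamma)=(cb,\ cMb,\ \dots,\ cM^{n-1}b),$$
where $K$ and $e_1\gamma$ range over $[\bar K]$. For fixed $K$ and $\gamma\neq0$, the map $(A,B,C)\mapsto(M,b,c)$ is a submersion, and in particular it is open.

Take a decouplable plant, and shrink $V$ to the span of the vectors $M^jb$. In a basis adapted to $V$,
$$M=\begin{bmatrix}M_1&*\\0&M_2\end{bmatrix},\qquad b=\begin{bmatrix}b'\\0\end{bmatrix},\qquad c=\begin{bmatrix}0&c'\end{bmatrix},$$
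where $(M_1,b')$ is controllable and either block may be empty. An arbitrarily small change of $(M_2,c')$ makes this pair observable and makes $\chi_{M_2}$ coprime to $\chi_{M_1}$. By openness, this change is realized by a nearby plant with the same $K$ and $\gamma$.

At the new plant $\Psi=0$, and we claim that $D\Psi$ is onto. Otherwise, there is a non-zero polynomial $q$ of degree less than $n$ such that the differential of $c\,q(M)\,b$ vanishes. Varying $c$ alone gives $q(M)b=0$, so $\chi_{M_1}$ divides $q$. Varying $b$ alone gives $c\,q(M)=0$, so $\chi_{M_2}$ divides $q$. Thus $q$ is divisible by a polynomial of degree $n$, a contradiction.

By Lemma 1, a generic plant has a point $(K^0,\gamma^0)$ at which $\Psi=0$ and the derivative of $\Psi$ in $(K,\gamma)$ is onto. Fix such a plant and put
$$\varphi(K,\gamma)=c\operatorname{adj}(sI-M)\,b .$$
Since $\varphi/\chi_M=\sum_{j\ge0}cM^jb\,s^{-j-1}$, the coefficient vector of $\varphi$ is the product of $\Psi$ with a unit triangular matrix that depends polynomially on $M$. Hence $\varphi$ vanishes at $(K^0,\gamma^0)$, and its derivative there is onto the polynomials of degree less than $n$.

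Let $f$ be monic of degree $n$. By the implicit function theorem, the equation
$$\varphi(K,\gamma)=\varepsilon\,(\chi_{A+BKC}-f)$$
has a solution for all small $\varepsilon\neq0$. The gain $K+\varepsilon^{-1}e_1\gamma$ belongs to $[\bar K]$. By the determinant formula for a rank-one update, its closed-loop polynomial is $\chi_M-\varepsilon^{-1}\varphi=f$. ∎

The next result makes no assumption on which outputs are shared among the actuators.

**Theorem 3.** Let $r$ and $d$ be positive integers with $rd\ge n$. If there are $r$ actuators that each read at least $d$ outputs, and one of them reads at least $d+1$, then the pattern is feasible. ⋄

*Proof.* We may assume that these are all the actuators, so that $p=r$, and that the first one reads at least $d+1$ outputs.

For generic $(A,B)$, the matrix $[B,AB,\dots,A^{d-1}B]$ has rank $n$. To see this, take for $A$ the shift of the standard basis, and include the basis vectors with indices $1,d+1,2d+1,\dots$ among the columns of $B$. Hence there are $u_0,\dots,u_{d-1}$ such that the sequence
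$$x_0=b,\qquad x_{t+1}=Ax_t+Bu_t$$
ends at $x_d=0$.

Let $V=\operatorname{span}\{x_0,\dots,x_{d-1}\}$. Choose a basis of $V$ among these vectors, and define a linear map $F:V\to\mathbb R^p$ by $Fx_t=u_t$ on this basis. Then $b\in V$, $\dim V\le d$ and $(A+BF)V\subseteq V$.

Neither $V$ nor $F$ depends on $C$. Each actuator reads at least $\dim V$ outputs, so for generic $C$ the restrictions of these outputs to $V$ span the dual of $V$. Therefore $F=KC|_V$ for some $K\in[\bar K]$. The first actuator reads more than $\dim V$ outputs, so a non-trivial combination $\gamma C$ of them vanishes on $V$. Thus the decouplable plants are dense, and Lemma 2 applies. ∎

**Remark 1.** Whenever $rd=n$, Theorem 3 provides feasible patterns with $n+1$ links, one more than the lower bound. The case $d=1$ includes $n$ diagonal loops together with any one cross link. By Theorem 2, the diagonal pattern with the same number of links is not feasible. ⋄

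**Theorem 4.** Every non-diagonal pattern with $N\ge n(2+\ln n)$ is feasible. If the largest number of links in a row is $\Delta\ge2$, then $N\ge n(2+\ln(\Delta-1))$ also suffices, and likewise for columns. ⋄

*Proof.* After transposing if necessary, we have $\Delta\ge2$. Let $r_d$ be the number of actuators that read at least $d$ outputs, so that $N=\sum_{d=1}^{\Delta}r_d$.

Suppose that the pattern is not feasible. Theorem 3 gives $r_d<n/d$ for every $d\le\Delta-1$. In particular, $\Delta-1<n$. Since $r_\Delta\le r_{\Delta-1}$, we obtain
$$N<n\Big(\sum_{d=1}^{\Delta-1}\frac1d+\frac1{\Delta-1}\Big)\le n\big(2+\ln(\Delta-1)\big)<n(2+\ln n).$$
∎

The logarithm arises because Theorem 3 exploits only one value of $d$ at a time. For block-diagonal patterns, we now make channels of all sizes contribute simultaneously. The key step is to average over the length $D$ of the trajectory.

**Lemma 3.** Let $\mathcal X=\prod_iG(a_i,b_i)$, with $a_i\ge0$ and $b_i\ge1$, and let $T$ be the direct sum of the tautological bundles of the factors. For some integer $D\ge1$, the class $w(T)^{-D}$ has a non-zero component in a degree at least $\frac12\dim\mathcal X$. ⋄

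*Proof.* Let $\omega_i=w(T_i)^{-1}$, where $T_i$ is the tautological bundle of $G(a_i,b_i)$. For $D\in\mathbb Z$, let $\tau_i(D)$ be the largest degree in which $\omega_i^D$ has a non-zero component. By (2), $\tau_i(a_i)=a_ib_i$. Since $\omega_i^{a_i}=\omega_i^D\,\omega_i^{a_i-D}$, it follows that
$$\tau_i(D)+\tau_i(a_i-D)\ge a_ib_i .$$

Let $L$ be a power of two larger than $\dim\mathcal X$. In characteristic two we have $\omega_i^L=1$, so $\tau_i$ is $L$-periodic. The map $D\mapsto a_i-D$ permutes the residues modulo $L$. Hence the average of $\tau_i(D)$ over $D=1,\dots,L$ is at least $a_ib_i/2$.

Some $D$ in this range therefore satisfies $\sum_i\tau_i(D)\ge\frac12\dim\mathcal X$. By the Künneth formula, $\sum_i\tau_i(D)$ is the largest degree in which $w(T)^{-D}$ has a non-zero component. ∎

Now fix a block-diagonal pattern without zero rows or columns. Assume that its first channel contains the first actuator and has $m_1\ge2$. We write $y_{(i)}$ and $u_{(i)}$ for the parts of $y$ and $u$ that belong to channel $i$. Consider a plant such that
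$$\operatorname{rank}B=p,\qquad \eta:=Cb\ \text{ satisfies }\ \eta_{(i)}\ne0\ \text{ for all } i. \tag{3}$$

Let $\mathcal X$ be the set of subspaces $S=\bigoplus_iS_i\subset\mathbb R^m\oplus\mathbb R^p$ such that each $S_i\subset\mathbb R^{m_i}\oplus\mathbb R^{p_i}$ has dimension $m_i$, and $S_1$ contains $(0,e_1)$ and $(\eta_{(1)},0)$. Its elements may be viewed as graphs of gains that are allowed to be infinite. Taking the quotient by the two prescribed vectors gives
$$\mathcal X\cong G(m_1-2,p_1)\times\prod_{i\ge2}G(m_i,p_i),\qquad\dim\mathcal X=N-2p_1. \tag{4}$$

**Lemma 4.** Let the plant satisfy (3), and let $S\in\mathcal X$. Suppose that there are vectors $(y_t,u_t)\in S$, $t=0,\dots,D-1$, not all zero, such that
$$x_0=0,\qquad x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad x_D=0. \tag{5}$$
Then the plant is a limit of decouplable plants. ⋄

*Proof.* *Step 1: the subspace.* If all $x_t$ vanished, then all $y_t$ and $Bu_t$ would vanish, and so would all $u_t$ by (3). Thus $W=\operatorname{span}\{x_t\}$ is non-zero. Choose a basis of $W$ among the $x_t$, and define $F:W\to\mathbb R^p$ by $Fx_t=u_t$ on this basis. Then
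$$(Cx,Fx)\in S\quad\text{and}\quad(A+BF)x\in W\qquad\text{for all }x\in W .$$
Put $V=W+\mathbb Rb$.

We also define a vector $v\in\mathbb R^p$. If $b\in W$, let $v=0$. Otherwise, let $x_{t+1}$ be the first non-zero state. Then $(0,u_t)\in S$ and $0\ne Bu_t\in W$, so $u_t$ is not a multiple of $e_1$. Let $v\neq0$ be obtained from $u_t$ by setting its first entry to zero. In both cases, the first entry of $v$ is zero, $(0,v)\in S$ and $Bv\in V$.

*Step 2: finite gains.* For $\nu=1,2,\dots$ we construct a number $\varepsilon_\nu\in(0,1/\nu]$, a gain $K^\nu\in[\bar K]$, and a row vector $\gamma^\nu\neq0$ supported on the outputs of channel 1, such that
$$\gamma^\nu\eta=0,\qquad\varepsilon_\nu K^\nu\eta\to v, \tag{6}$$
and such that the subspace
$$S^\nu=\{(y,\,K^\nu y+\alpha e_1):\ \gamma^\nu y=0,\ \alpha\in\mathbb R\}$$
has a basis converging to a basis of $S$.

Fix a basis of each $S_i$ that includes the vectors listed below, and modify it as follows.

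- In channel 1, include $(0,e_1)$ and keep it unchanged. If $v_{(1)}=0$, also include $(\eta_{(1)},0)$ and keep it unchanged.
- In every channel with $v_{(i)}\ne0$, include $(0,v_{(i)})$ and replace it by $(\varepsilon_\nu\eta_{(i)},v_{(i)})$.
- Move each remaining basis vector within its channel by at most $1/\nu$, so that the output parts of all the new vectors other than $(0,e_1)$ are linearly independent.

The last operation is possible because, apart from $(0,e_1)$, each channel has at most one prescribed vector, and its output part is a non-zero multiple of $\eta_{(i)}$.

Let the $i$-th block $K_i^\nu$ of $K^\nu$ map the output parts of the new vectors of channel $i$, other than $(0,e_1)$, to their input parts. For $i\ge2$ these output parts form a basis of $\mathbb R^{m_i}$. For $i=1$ they span a hyperplane containing $\eta_{(1)}$. We extend $K_1^\nu$ arbitrarily off this hyperplane, and let $\gamma^\nu$ be an equation of it. The new vectors then form a basis of $S^\nu$.

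By construction, $\varepsilon_\nu K_i^\nu\eta_{(i)}=v_{(i)}$ if $i=1$ or $v_{(i)}\ne0$. The other blocks do not involve $\varepsilon_\nu$. We choose them first, and then take $\varepsilon_\nu$ so small that $\varepsilon_\nu\|K_i^\nu\eta_{(i)}\|\le1/\nu$ for each of them. This gives (6).

*Step 3: nearby plants.* The convergent bases define linear maps $g^\nu:S\to S^\nu$ that converge to the inclusion of $S$ in $\mathbb R^m\oplus\mathbb R^p$.

If $b\in W$, put $B^\nu=B$. Otherwise, $e_1$ and $v$ are independent, and $v^\nu:=\varepsilon_\nu K^\nu\eta\to v$. Hence, for large $\nu$, there are matrices $B^\nu\to B$ with
$$B^\nu e_1=b,\qquad B^\nu v^\nu=Bv-\varepsilon_\nu Ab .$$

For $x\in W$, define
$$(C^\nu x,F^\nu x)=g^\nu(Cx,Fx),\qquad A^\nu x=Ax+BFx-B^\nu F^\nu x .$$
Let $A^\nu$ and $C^\nu$ agree with $A$ and $C$ on a fixed complement of $W$, chosen to contain $b$ if $b\notin W$. Then $(A^\nu,B^\nu,C^\nu)\to(A,B,C)$.

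Put $M^\nu=A^\nu+B^\nu K^\nu C^\nu$. For $x\in W$ we have $(C^\nu x,F^\nu x)\in S^\nu$. Therefore $\gamma^\nu C^\nu x=0$ and $K^\nu C^\nu x-F^\nu x\in\mathbb Re_1$, which gives
$$M^\nu x\in(A+BF)x+\mathbb Rb\subseteq V .$$
If $b\notin W$, we have in addition $\gamma^\nu C^\nu b=\gamma^\nu\eta=0$ and
$$M^\nu b=Ab+\varepsilon_\nu^{-1}B^\nu v^\nu=\varepsilon_\nu^{-1}Bv\in V .$$
Thus $V$ contains $B^\nu e_1=b$, is invariant under $M^\nu$, and is annihilated by $\gamma^\nu C^\nu$. So the plants $(A^\nu,B^\nu,C^\nu)$ are decouplable. ∎

**Theorem 5.** Every non-diagonal block-diagonal pattern with $N>2n+2\sqrt n$ is feasible. Moreover, a block-diagonal pattern is feasible if $N>2n+2\min(p_i,m_i)$ for some channel $i$ with $p_im_i\ge2$. ⋄

*Proof.* We begin with the second assertion. After reordering and transposing, we may assume that $m_1\ge2$ and $N>2n+2p_1$. If $p\ge n$, Theorem 3 applies with $d=1$. So let $p<n$, in which case a generic plant satisfies (3). Fix such a plant.

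Let $\mathcal S$ be the vector bundle of rank $m$ over $\mathcal X$ whose fibre at $S$ is $S$ itself. It is the sum of a trivial bundle of rank two and the bundle $T$ of Lemma 3. By (4) and Lemma 3, there is $D\ge1$ such that $w(\mathcal S)^{-D}$ has a non-zero component in a degree larger than $n$.

Given $(y_t,u_t)\in S$ for $t=0,\dots,D-1$, let $x_0=0$ and $x_{t+1}=Ax_t+Bu_t$. The assignment
$$(y_t,u_t)_{t=0}^{D-1}\longmapsto(y_0-Cx_0,\ \dots,\ y_{D-1}-Cx_{D-1},\ x_D)$$
is a bundle map from $\mathcal S^{\oplus D}$, of rank $mD$, to the trivial bundle of rank $mD+n$.

If this map were injective on every fibre, its cokernel would be a bundle of rank $n$ with total class $w(\mathcal S)^{-D}$. This is impossible by the choice of $D$. Hence (5) has a non-zero solution for some $S\in\mathcal X$. By Lemma 4 the decouplable plants are dense, and by Lemma 2 the pattern is feasible.

For the first assertion, take any channel with $p_im_i\ge2$. If $\min(p_i,m_i)\le\sqrt n$, the second assertion applies. Otherwise $p_im_i>n$, and this channel alone is feasible by Theorem 1. ∎

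**Remark 2.** Suppose that all channels have the same number $p_1$ of inputs and that $m_1\ge2$. In the proof above we may then take $D\equiv-p_1\pmod L$, with $L$ as in Lemma 3. By the third relation in (2), $w(\mathcal S)^{-D}=w(T)^{p_1}$ is non-zero in degree $\dim\mathcal X$. Hence $N>n+2p_1$ suffices for these patterns. ⋄

**Corollary 1.** The diagonal patterns with exactly $n(n+1)/2+1$ links are essential. Every other essential pattern is non-diagonal and satisfies
$$n\le N<n(2+\ln n)+1 .$$
⋄

*Proof.* Sub-patterns of a diagonal pattern are diagonal, so Theorem 2 settles the diagonal case. Consider a non-diagonal pattern with $N\ge n(2+\ln n)+1$. Keep two links that share a row or a column, and delete any other link. The result is feasible by Theorem 4, so the pattern was not essential. ∎

## V. Illustrative examples

**Diagonal loops.** Let $n=2$, and consider three diagonal loops with $b_i=c_i^{\mathsf T}$ equal to $(1,0)^{\mathsf T}$, $(0,1)^{\mathsf T}$ and $(1,1)^{\mathsf T}$. The feedback term ranges over all symmetric matrices, and there are no fixed modes. However, the skew-symmetric part of $A$ cannot be changed, so the imaginary parts of the poles never exceed $|A_{12}-A_{21}|/2$. The proof of Theorem 2 shows that arbitrary assignment also fails for all nearby plants.

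**One cross link.** To illustrate Lemma 2, let $n=3$, $B=I$ and
$$A=\begin{bmatrix}0&0&0\\0&0&1\\0&0&0\end{bmatrix},\quad C=\begin{bmatrix}1&0&0\\1&1&0\\1&0&1\end{bmatrix},\quad K=\begin{bmatrix}\alpha_1-\varepsilon^{-1}&\varepsilon^{-1}&0\\0&\varepsilon\alpha_2&0\\0&0&\varepsilon\alpha_3\end{bmatrix}.$$
The plant is decouplable, with zero gain, $V=\mathbb Rb$ and $\gamma=(-1,1,0)$. For the displayed gain,
$$\chi_{A+BKC}=(s-\alpha_1)(s-\varepsilon\alpha_2)(s-\varepsilon\alpha_3)-\alpha_2(s-\varepsilon\alpha_3)-\alpha_3 .$$
At $\varepsilon=0$ the right-hand side equals $s^3-\alpha_1s^2-\alpha_2s-\alpha_3$. Every monic cubic is therefore assigned for suitable $\alpha_i$ and small $\varepsilon\neq0$. Four links suffice here, whereas a diagonal pattern needs seven for a generic plant of this order.

**Comparison of the thresholds.** For $n=100$, no pattern with fewer than 100 links is feasible, and our results give the following values.

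| Pattern | Number of links that guarantees feasibility |
|---|---|
| Diagonal | 5051 (exact) |
| Diagonal with one cross link | 101 |
| Any non-diagonal block-diagonal pattern | 221 |
| Any non-diagonal pattern | 661 |

**Channels of different shapes.** Take seven channels with $(p_i,m_i)=(2^j,2^{6-j})$ for $j=0,\dots,6$, so that $N=448$. Theorem 1, applied to a single channel, gives feasibility for $n\le63$. Theorem 3 gives it for $n\le127$, and Theorem 5 for $n\le222$.

## VI. Conclusions and further research

For generic real strictly proper plants with unstructured matrices, diagonal patterns need quadratically many links for static pole placement. Every other pattern needs at most $n(2+\ln n)$ links, and a linear number if it is block-diagonal or if each actuator reads a bounded number of outputs, with at least one actuator reading two or more. In particular, the diagonal pattern is the only essential pattern whose size is not nearly linear in $n$.

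We have not determined whether the logarithm in Theorem 4 can be removed for all patterns, nor whether the factor two in Theorem 5 is optimal. The constructions use large gains and provide no bound on their size. Finally, the proofs perturb the plant matrices freely. Extending them to plants with prescribed zeros, as considered in [1], will require further arguments.

## References

[1] J. F. Carvalho, S. Pequito, A. P. Aguiar, S. Kar, and G. J. Pappas, "Static output feedback: On essential feasible information patterns," arXiv:1509.02383, 2015.

[2] M. E. Sezer and D. D. Šiljak, "Structurally fixed modes," *Systems & Control Letters*, vol. 1, 1981.

[3] V. Pichai, M. E. Sezer, and D. D. Šiljak, "A graph-theoretic characterization of structurally fixed modes," *Automatica*, vol. 20, 1984.

[4] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Automat. Control*, vol. 18, 1973.

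[5] A. Alavian and M. Rotkowitz, "Constructive stabilization and pole placement by arbitrary decentralized architectures," arXiv:1704.01674, 2017.

[6] X. Wang, "Pole placement by static output feedback," *J. Math. Systems, Estimation, and Control*, vol. 2, pp. 205–218, 1992.

[7] J. Rosenthal, J. M. Schumacher, and J. C. Willems, "Generic eigenvalue assignment by memoryless real output feedback," *Systems & Control Letters*, vol. 26, pp. 253–260, 1995.

[8] J. Leventides and N. Karcanias, "Global asymptotic linearisation of the pole placement map: A closed form solution for the constant output feedback problem," *Automatica*, vol. 31, pp. 1303–1309, 1995.

[9] A. Eremenko and A. Gabrielov, "Pole placement by static output feedback for generic linear systems," *SIAM J. Control Optim.*, vol. 41, pp. 303–312, 2002.

[10] X. Wang, "Decentralized pole assignment and product Grassmannians," *SIAM J. Control Optim.*, vol. 32, 1994.

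[11] M. S. Ravi, J. Rosenthal, and X. A. Wang, "On decentralized dynamic pole placement and feedback stabilization," *IEEE Trans. Automat. Control*, vol. 40, no. 9, 1995.

[12] J. Leventides and N. Karcanias, "Sufficient conditions for arbitrary pole assignment by constant decentralized output feedback," *Math. Control Signals Systems*, vol. 8, 1995.

[13] M. Kim, J. Rosenthal, and X. A. Wang, "Pole placement and matrix extension problems: A common point of view," *SIAM J. Control Optim.*, vol. 42, 2004.

[14] V. Katewa and F. Pasqualetti, "Minimum-gain pole placement with sparse static feedback," arXiv:1805.08762, 2018.

[15] J. H. Drew, C. R. Johnson, D. D. Olesky, and P. van den Driessche, "Spectrally arbitrary patterns," *Linear Algebra Appl.*, vol. 308, 2000.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*. Princeton University Press, 1974.
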